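# How the split Bregman algorithm forms jumps in PDE-constrained problems with total variation regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** Total variation regularization is used because it admits jumps, yet every split Bregman iterate lies in $H^1$. We determine how the jumps emerge. We study the iteration in function space, in two or three dimensions and with fixed parameters, when the solution is unique and piecewise constant with smooth disjoint edges. For the unconstrained algorithm, a smoothing forward operator and a non-degenerate solution, each edge of the $k$-th iterate approaches a fixed cubic profile of half-width $Wk^{-1/3}$, where $W$ solves a singular elliptic equation on the edge. For the constrained algorithm we consider $-\Delta u+u=v$, exact observations in the whole domain, and edges that are closed or cross a rectangle in a straight line. The profile is the same, but the half-width is $C_*(\lambda^3a/\rho^2)^{1/13}k^{-5/13}$. Here $a$ is the height of the jump, $\lambda$ and $\rho$ are the parameters of the algorithm, and $C_*$ is an absolute constant. In a model problem with boundary observations, this gain is absent.

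## 1 Introduction

Throughout the paper,

- $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded smooth domain or a planar rectangle, with outer normal $\mathbf n$,
- $Z$ is a Hilbert space, $d\in Z$ is the data, and $K$ is the linear map from control to observation,
- $\rho>0$ and $\lambda>0$ are fixed parameters,
- $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2$ or $Z$, and $\|\cdot\|_1$ is the $L^1$-norm,
- $TV(v)=\int_\Omega|Dv|$, with the Euclidean norm.

The split Bregman method [4, 9] has an unconstrained version for

$$\min_{v\in BV(\Omega)}J(v),\qquad J(v)=\frac\rho2\|Kv-d\|^2+TV(v),\tag{1}$$

and a constrained version for

$$\min_{v\in BV(\Omega)}TV(v)\quad\text{subject to}\quad Kv=d.\tag{2}$$

Elvetun and Nielsen [8] adapted both to PDE constraints and analyzed the KKT systems that occur in each step. They also reported two experimental findings about the outer iteration: small values of $\alpha=\lambda/\rho$ are beneficial, and the constrained version converges better.

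The aim in [8] is to separate regions sharply. However, each iterate $v^k$ solves an elliptic problem and has no jumps. We therefore ask: *what does an edge look like after $k$ iterations, and how wide is it?*

For a unique, piecewise constant solution with smooth disjoint edges, the answer involves the profile

$$S(\xi)=\tfrac12(3\xi-\xi^3)\ \text{ for }|\xi|\le1,\qquad S(\xi)=\operatorname{sgn}\xi\ \text{ for }|\xi|>1 .$$

For the unconstrained algorithm, with a smoothing operator $K$ and a non-degenerate solution, the edges approach $S$ with half-width $Wk^{-1/3}$. The function $W$ solves $\mathcal JW=\frac32\lambda aW^{-2}$, where $\mathcal J$ is the Jacobi operator of the edge and $a$ is the height of the jump.

For the constrained algorithm, with $K=(I-\Delta)^{-1}$, exact data, and closed edges or straight cuts of a rectangle, the half-width is $C_*(\alpha^2\lambda a)^{1/13}k^{-5/13}$. The gain arises because the multiplier of the data constraint concentrates on a second scale, $k^{-1/13}$. As far as the asymptotic width of edges is concerned, this confirms both findings of [8] for the first example of that paper.

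The standard convergence theory does not apply here, because the iteration has no fixed point. Difficulties of splitting methods in function space, and their dependence on the mesh, are discussed in [2, 12]. Ryu, Liu and Yin [14] treat finite dimensional problems without saddle points.

The closest works are those of Jacobs, Léger, Li and Osher [13], Chambolle and Tovey [5] and Chizat [6]. They obtain mesh independent bounds on objective values for first-order methods. In [6, 13] this is done by comparison with a mollified solution, an idea that we use in Lemma 2. The order $k^{-2/3}$ in Theorem 1 agrees with the sharp rate in [6] for proximal gradient descent on measures, in one dimension and with quadratic growth. We go beyond bounds on objective values and identify the iterates themselves to leading order, including the constants. To our knowledge, neither the equation for $W$ nor the exponent $5/13$ has appeared before.

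The remaining sections are arranged as follows:

- Sect. 2 states the algorithm and proves the estimates common to both versions.
- Sect. 3 treats the unconstrained algorithm.
- Sect. 4 treats the constrained algorithm.
- Sect. 5 analyzes the two examples of [8].
- Sect. 6 contains the conclusions.

## 2 Split Bregman algorithm in function space

In Algorithm 1, $\sigma=0$ gives the unconstrained version and $\sigma=1$ the constrained version. These are Algorithms 2 and 3 of [8], with the state eliminated and, as in the experiments there, without an additional $L^2$-penalty.

**Algorithm 1** Set $p^0=b^0=0$ and $c^0=0$. For $k=1,2,\dots$:

1. $v^k=\arg\min_{v\in H^1(\Omega)}\ \frac\rho2\|Kv-d+c^{k-1}\|^2+\frac\lambda2\|\nabla v-p^{k-1}+b^{k-1}\|^2$,
2. $p^k=\arg\min_{p\in L^2(\Omega)^n}\ \|p\|_1+\frac\lambda2\|\nabla v^k-p+b^{k-1}\|^2$,
3. $b^k=b^{k-1}+\nabla v^k-p^k$,
4. $c^k=c^{k-1}+\sigma(Kv^k-d)$.

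We make two standing assumptions.

**$\mathcal A1$:** The operators $K:L^1(\Omega)\to Z$ and $K^*:Z\to C^{0,1/2}(\overline\Omega)$ are bounded, and $K1\ne0$.

**$\mathcal A2$:** Problem (1) if $\sigma=0$, or (2) if $\sigma=1$, has a unique solution $v^*$. It is constant on each component of $\Omega\setminus\Sigma$, where $\Sigma$ is a nonempty finite union of disjoint, compact, connected, smooth hypersurfaces, called edges. Each edge is either a closed hypersurface in $\Omega$, or meets $\partial\Omega$ exactly along its boundary, orthogonally and away from corners. Across each edge, $v^*$ increases in the direction of the unit normal $\nu$ by a constant $a>0$, which may depend on the edge.

**Remark 1** Since $K1\neq0$, Step 1 is coercive on $H^1(\Omega)$. Step 2 is a pointwise nonexpansive shrinkage. Suppose that a piecewise linear discretization satisfies $d_h\to d$ and $K_h\to K$ in the operator norm from $H^1$ to $Z$. Strang's lemma and induction then give $v_h^k\to v^k$ in $H^1$ for each $k$. Our results thus concern the limit $h\to0$, followed by $k\to\infty$.

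We continue the edges slightly beyond $\partial\Omega$ and let $r$ be the signed distance to them, with $\nabla r=\nu$ on $\Sigma$. Functions on $\Sigma$ are continued smoothly and taken constant along normals.

Let $\gamma\in(0,\frac12)$, let $W>0$ be smooth on $\Sigma$, and let $\theta=r/W+O(r^2)$ be smooth near $\Sigma$. For large $k$, define

$$s_k=v^*+\frac a2\,(S-\operatorname{sgn})(k^\gamma\theta)$$

near $\Sigma$, and $s_k=v^*$ elsewhere. Then

$$\nabla s_k=\frac{3a}4\,(k^\gamma-k^{3\gamma}\theta^2)_+\nabla\theta.\tag{3}$$

We say that the iterates satisfy the *edge law with half-width $Wk^{-\gamma}$* if

$$\|v^k-s_k\|_{W^{1,1}(\Omega)}\to0\qquad\text{and}\qquad\|\nabla v^k-\nabla s_k\|^2=o(k^\gamma).\tag{4}$$

Another choice of $\theta$ changes (3) by $O(1)$ on a set of measure $O(k^{-\gamma})$, so (4) depends only on $W$ and $\gamma$. By (3), the edge law implies

$$\|\nabla v^k\|^2\sim\frac35\,k^\gamma\int_\Sigma\frac{a^2}W.\tag{5}$$

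We write $\delta f^k=f^k-f^{k-1}$ and $y^k=(p^k,b^k,c^k)$. Triples are measured in the norm $\|y\|_*^2=\lambda\|p\|^2+\lambda\|b\|^2+\rho\|c\|^2$, with inner product $(\cdot,\cdot)_*$.

A *certificate* is a pair $(z,\mu)\in L^\infty(\Omega)^n\times Z$ such that

$$|z|\le1,\qquad(z,\nabla\varphi)+(\mu,K\varphi)=0\quad\forall\varphi\in H^1(\Omega),\qquad-(\mu,Kv^*)=TV(v^*),$$

and such that $\mu=\rho(Kv^*-d)$ if $\sigma=0$. We put

$$D_z(p)=\int_\Omega(|p|-z\cdot p)\ge0 .$$

The first lemma is a form of the standard estimates for the alternating direction method [10, 11].

**Lemma 1** *The sequence $\|\delta y^k\|_*$ is nonincreasing. For $\hat v\in H^1(\Omega)$, $z\in L^2(\Omega)^n$, $\mu\in Z$ and $\hat y=(\nabla\hat v,z/\lambda,\sigma\mu/\rho)$,*

$$(\delta y^k,y^k-\hat y)_*\le\|\nabla\hat v\|_1-\|p^k\|_1-(z,\nabla v^k-p^k)+\Gamma,\tag{6}$$

*where*

$$\Gamma=\begin{cases}\frac\rho2\|K\hat v-d\|^2-\frac\rho2\|Kv^k-d\|^2,&\sigma=0,\\ \rho(c^k,K\hat v-d)-(\mu,Kv^k-d),&\sigma=1.\end{cases}$$

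*If $(z,\mu)$ is a certificate and $e=K(\hat v-v^*)$, then*

$$(\delta y^k,y^k-\hat y)_*\le D_z(\nabla\hat v)-D_z(p^k)+\begin{cases}\frac\rho2\|e\|^2,&\sigma=0,\\(\rho c^k-\mu,e),&\sigma=1.\end{cases}\tag{7}$$

*Proof* Steps 2 and 3 give $\nabla v^k=p^k+\delta b^k$ and $\lambda b^k\in\partial\|\cdot\|_1(p^k)$. The inclusion also holds for $k=0$, so $(\delta p^k,\delta b^k)\ge0$. Step 1 gives

$$\rho(Kv^k-d+c^{k-1},K\varphi)+\lambda(b^k+\delta p^k,\nabla\varphi)=0\qquad\forall\varphi\in H^1(\Omega).\tag{8}$$

Subtract (8) from the same equation for $k+1$, and take $\varphi=v^{k+1}-v^k$. With $t=\delta p^{k+1}+\delta b^{k+1}$, we get

$$\rho(K\varphi+\delta c^k,K\varphi)+\lambda(t-\delta p^k,t-\delta b^k)=0.$$

Twice the first inner product is at least $\|\delta c^{k+1}\|^2-\|\delta c^k\|^2$. Twice the second is at least $\|t\|^2-\|\delta p^k\|^2-\|\delta b^k\|^2$. Since $\|t\|^2\ge\|\delta p^{k+1}\|^2+\|\delta b^{k+1}\|^2$, monotonicity follows.

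Next take $\varphi=v^k-\hat v$ in (8). By the subgradient inequality and $(\delta p^k,\delta b^k)\ge0$, the second term is at least

$$\lambda(\delta p^k,p^k-\nabla\hat v)+\lambda(\delta b^k,b^k-z/\lambda)+(z,\nabla v^k-p^k)+\|p^k\|_1-\|\nabla\hat v\|_1 .$$

If $\sigma=0$, the first term is at least $-\Gamma$, by convexity. If $\sigma=1$, it equals $\rho(\delta c^k,c^k-\mu/\rho)-\Gamma$. This proves (6).

For a certificate, the right-hand side of (6) equals

$$D_z(\nabla\hat v)-D_z(p^k)+\Gamma-(\mu,K(\hat v-v^k)).$$

The last two terms add up to $\frac\rho2\|e\|^2-\frac\rho2\|K(v^k-v^*)\|^2$ if $\sigma=0$, and to $(\rho c^k-\mu,e)$ if $\sigma=1$. ∎

**Lemma 2** *Let $\gamma\in(0,\frac12)$. Suppose that for each large $N$ there are $\hat v\in H^1(\Omega)$ and a certificate $(z,\mu)$ with*

$$\|\nabla\hat v\|^2+\|\mu\|^2+ND_z(\nabla\hat v)+N^{1+\sigma}\|K(\hat v-v^*)\|^2\le CN^\gamma.\tag{9}$$

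*Then*

$$\|y^N\|_*^2+N\|\delta y^N\|_*^2+\sum_{k=1}^ND_z(p^k)\le C'N^\gamma.\tag{10}$$

*Moreover, $\|\nabla v^N-p^N\|\to0$, $v^N\to v^*$ in $L^1$, and $\|\nabla v^N\|_1\to TV(v^*)$.*

*Proof* Twice the left-hand side of (7) equals $\|y^k-\hat y\|_*^2-\|y^{k-1}-\hat y\|_*^2+\|\delta y^k\|_*^2$. Put $M=\max_{k\le N}\|y^k-\hat y\|_*$. Summation gives

$$M^2+\sum_{k=1}^N\big(\|\delta y^k\|_*^2+D_z(p^k)\big)\le C(N^\gamma+N^{\gamma/2}M).$$

This and the monotonicity in Lemma 1 imply (10). In particular, $\nabla v^N-p^N=\delta b^N\to0$. If $\sigma=1$, also $Kv^N-d=\delta c^N\to0$.

By (9), $e=K(\hat v-v^*)\to0$ and $(\mu,e)\to0$; recall that $\mu$ is fixed if $\sigma=0$. Therefore

$$\|\nabla\hat v\|_1=TV(v^*)+D_z(\nabla\hat v)-(\mu,e)\to TV(v^*).\tag{11}$$

Now use (6) with $k=N$, the same $\hat v$, and the pair $(0,0)$ in place of $(z,\mu)$. Its left-hand side is $O(N^{\gamma-1/2})=o(1)$. If $\sigma=0$, we obtain $\limsup J(v^N)\le J(v^*)$. If $\sigma=1$, then $(c^N,e)\to0$, and we obtain $\limsup\|\nabla v^N\|_1\le TV(v^*)$.

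Since $K1\ne0$, the Poincaré inequality bounds $v^N$ in $BV(\Omega)$. Compactness, lower semicontinuity and the uniqueness of $v^*$ complete the proof. ∎

To identify the profile, we compare $y^k$ with a moving triple $\hat y_k$. The quantity $\mathcal E_k=\frac12\|y^k-\hat y_k\|_*^2$ satisfies

$$\mathcal E_k-\mathcal E_{k-1}\le(\delta y^k,y^k-\hat y_k)_*-(\delta\hat y_k,y^k-\hat y_k)_*.\tag{12}$$

The next lemma gives conditions under which the leading terms cancel. Let $0\le\chi\le1$ be a smooth cutoff, equal to $1$ near $\Sigma$ and supported in a thin neighbourhood of $\Sigma$. Put

$$\varepsilon_k=k^{\gamma-1},\qquad\xi=k^\gamma\theta,\qquad Y=\tfrac94\gamma\lambda a\,\chi\nabla\theta .$$

**Lemma 3** *Suppose that the hypothesis of Lemma 2 holds, and that certificates $(z_k,\mu_k)$ satisfy*

$$1-|z_k|\ge\varepsilon_k|Y|\min(\xi^2,1)-o(\varepsilon_k)\quad\text{uniformly in }\Omega,\tag{13}$$

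$$D_{z_k}(\nabla s_k)=\varepsilon_k\int_\Omega|Y|\,\xi^2\,|\nabla s_k|+o(\varepsilon_k).\tag{14}$$

*Then*

$$D_{z_k}(\nabla s_k)-D_{z_k}(p^k)-\lambda(\delta\nabla s_k,p^k-\nabla s_k)\le o(\varepsilon_k).\tag{15}$$

*If, in addition, $\|p^k-\nabla s_k\|^2=o(k^\gamma)$, then the edge law (4) holds.*

*Proof* Let $f_k=k^\gamma-k^{3\gamma}\theta^2$. Where $f_{k-1}\ge0$, we have $\xi^2\le1+O(1/k)$ and

$$f_k-f_{k-1}=3\gamma\varepsilon_k\big(\tfrac13-\xi^2+O(1/k)\big).$$

The difference $(f_k)_+-(f_{k-1})_+$ equals $f_k-f_{k-1}$ where $|\xi|\le1$. It lies between $f_k-f_{k-1}$ and $0$ where $f_k<0<f_{k-1}$, and it vanishes elsewhere. Hence (3) gives

$$\lambda\,\delta\nabla s_k=\varepsilon_k(\tfrac13-m_k)Y+O(\varepsilon_k/k),$$

where $m_k=\xi^2$ for $|\xi|\le1$ and $\frac13\le m_k\le1$ elsewhere.

The norms $\|p^k\|_1$ and $\|\nabla s_k\|_1$ are bounded. By (13) and (14),

$$-D_{z_k}(p^k)-\lambda(\delta\nabla s_k,p^k)\le-\tfrac13\varepsilon_k(Y,p^k)+o(\varepsilon_k),$$

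$$D_{z_k}(\nabla s_k)+\lambda(\delta\nabla s_k,\nabla s_k)=\tfrac13\varepsilon_k(Y,\nabla s_k)+o(\varepsilon_k).$$

Both $v^k$ and $s_k$ converge strictly to $v^*$ in $BV(\Omega)$. Their gradients therefore converge to $Dv^*$ against bounded continuous fields [1]. Thus $(Y,p^k-\nabla s_k)\to0$, and (15) follows.

For the last assertion, we may replace $p^k$ by $\nabla v^k$, by Lemma 2. The layer $\{|\xi|\le1\}$ has measure $O(k^{-\gamma})$, so the Cauchy–Schwarz inequality shows that $\nabla v^k-\nabla s_k$ has $L^1$-norm $o(1)$ there. Since $\|\nabla v^k\|_1-\|\nabla s_k\|_1\to0$, the integral of $|\nabla v^k|$ outside the layer also tends to zero. ∎

## 3 Edges of the unconstrained iterates

Let $\sigma=0$, $\mu=\rho(Kv^*-d)$ and $\phi=-K^*\mu$. Optimality of $v^*$ means that $\int_\Omega\phi v\le TV(v)$ for all $v$, with equality for $v^*$. Hence $\int_\Omega\phi=0$, and

$$F(E)=TV(1_E)-\int_E\phi\ge0\qquad\text{for }E\subset\Omega .$$

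By the coarea formula, the superlevel sets of $v^*$ minimize $F$. The first variation gives $\operatorname{div}_\Sigma\nu+\phi=0$ on $\Sigma$.

Let $A$ be the second fundamental form of $\Sigma$, and put

$$V=\partial_\nu\phi-|A|^2,\qquad\mathcal J=-\Delta_\Sigma+V,\qquad\beta=\nu\cdot\partial_\nu\mathbf n\ \text{ on }\partial\Sigma .$$

We use the following version of the non-degeneracy condition of De Castro, Duval and Petit [7].

**$\mathcal A3$:** The function $\phi$ is $C^2$ near $\Sigma$ in $\overline\Omega$, $V$ is smooth on $\Sigma$, and

$$\int_\Sigma\big(|\nabla f|^2+Vf^2\big)-\int_{\partial\Sigma}\beta f^2>0\qquad\forall f\in H^1(\Sigma)\setminus\{0\}.$$

**$\mathcal A4$:** If $F(E)=0$, then $D1_E$ is supported in $\Sigma$.

The width of the edges will be determined by

$$\mathcal JW=\frac{3\lambda a}{2W^2}\ \text{ on }\Sigma,\qquad\partial_{\mathbf n}W=\beta W\ \text{ on }\partial\Sigma.\tag{16}$$

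**Lemma 4** *Assume $\mathcal A1$–$\mathcal A4$. Then (16) has a unique smooth positive solution $W$. There are a smooth function $\theta=r/W+O(r^2)$, with $\partial_{\mathbf n}\theta=0$ on $\partial\Omega$, and a certificate $(z,\mu)$, independent of $k$, such that (13) and (14) hold with $\gamma=\frac13$.*

*Proof* On each edge, the principal eigenvalue of $\mathcal J$ with the boundary condition in (16) is positive, by $\mathcal A3$. Its eigenfunction is positive up to the boundary. Small multiples of the eigenfunction are subsolutions of (16), and large multiples are supersolutions. This gives a smooth positive solution. Two solutions coincide: test the difference of their equations with their difference, and use $\mathcal A3$ and the fact that $W^{-2}$ decreases.

*The function $\theta$.* On $\partial\Omega$,

$$\partial_{\mathbf n}(r/W)=\mathbf n\cdot\nabla r/W-r\,\partial_{\mathbf n}W/W^2 .$$

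This vanishes on $\partial\Sigma$. So does its derivative in the direction $\nu$, which is $(\beta W-\partial_{\mathbf n}W)/W^2$. Thus $\partial_{\mathbf n}(r/W)=r^2f$ on $\partial\Omega$ near $\partial\Sigma$, with $f$ smooth. Choose a smooth $\psi$ with $\psi=0$ and $\partial_{\mathbf n}\psi=f$ there, and set $\theta=r/W-r^2\psi$. Near closed edges, take $\theta=r/W$.

*A local certificate.* The field $X=\nabla\theta/|\nabla\theta|$ is tangent to $\partial\Omega$. Its flow lines through $\Sigma$ fill a tubular neighbourhood $\mathcal T$ of $\Sigma$ in $\overline\Omega$. Along these lines we solve the linear ordinary differential equation

$$\operatorname{div}(gX)=-\phi,\qquad g=1\ \text{ on }\Sigma.\tag{17}$$

On $\Sigma$ we have $X\cdot\nabla g=0$ and $(X\cdot\nabla)^2g=-\partial_\nu(\phi+\operatorname{div}X)$. The level sets of $\theta$ have mean curvature $\operatorname{div}X$ and leave $\Sigma$ with normal speed $W$. The variation formula for mean curvature therefore gives $W\partial_\nu(\phi+\operatorname{div}X)=\mathcal JW$. By Taylor's formula and (16),

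$$1-g=\tfrac12W(\mathcal JW)\theta^2+o(\theta^2)=|Y|\theta^2+o(\theta^2).\tag{18}$$

We shrink $\mathcal T$ so that $g>0$ and $1-g\ge c\theta^2$ there, with $c>0$.

*A global certificate.* We use a compactness argument of a type going back to White [15]. For small $\tau>0$, let $g_\tau=\max(g,1-\tau)$ in $\mathcal T$ and $g_\tau=1-\tau$ elsewhere. This function is continuous. We claim that, for some such $\tau$,

$$F_\tau(E):=\int_\Omega g_\tau|D1_E|-\int_E\phi\ge0\qquad\text{for all }E\subset\Omega.\tag{19}$$

Otherwise the functionals $F_\tau$ have minimizers $E_\tau$ with $F_\tau(E_\tau)<0$. Their perimeters are bounded. Along a sequence $\tau\to0$, they converge in $L^1$ to a set $E$ with $F(E)=0$.

By $\mathcal A4$, $1_E$ jumps only across edges. It cannot decrease in the direction $\nu$, because that would give

$$TV(v^*+1_E)<TV(v^*)+TV(1_E)=\int_\Omega\phi\,(v^*+1_E).$$

Hence $\int_{\mathcal T\cap\Omega}gX\cdot D1_E=TV(1_E)$.

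Let $x\in\Omega$ and $m(s)=|E_\tau\cap B_s(x)|$. Compare $E_\tau$ with $E_\tau\setminus B_s(x)$, and use $\frac12\le g_\tau\le1$ and the relative isoperimetric inequality in $\Omega$. This gives

$$c\,m^{1-1/n}\le3m'+2\|\phi\|_\infty m$$

for almost every small $s$. Thus $m(s/2)>0$ implies $m(s)\ge c's^n$ for small $s$, uniformly in $x$ and $\tau$. The same holds for $\Omega\setminus E_\tau$. The $L^1$-convergence now implies that $E_\tau=E$ outside a thinner tube for small $\tau$. Integration by parts in (17) yields

$$\int_\Omega\phi\,(1_{E_\tau}-1_E)=\int_{\mathcal T\cap\Omega}gX\cdot(D1_{E_\tau}-D1_E)\le\int_\Omega g_\tau|D1_{E_\tau}|-TV(1_E).$$

So $F_\tau(E_\tau)\ge F(E)=0$, a contradiction. This proves (19).

By the coarea formula, $\int\phi v\le\int g_\tau|\nabla v|$ for $v\in H^1(\Omega)$. The Hahn–Banach theorem provides $z$ with $|z|\le g_\tau$ and $(z,\nabla v)=\int\phi v$ for all such $v$. Then $(z,\mu)$ is a certificate.

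Estimate (13) follows from (18) for bounded $\xi$, and from $1-g_\tau\ge\min(c\theta^2,\tau)$ for large $|\xi|$. Finally, (17) gives

$$(z,\nabla s_k)=TV(v^*)+\int_\Omega\phi\,(s_k-v^*)=\int_\Omega g|\nabla s_k| .$$

Hence $D_z(\nabla s_k)=\int(1-g)|\nabla s_k|$, and (14) follows from (18). ∎

**Theorem 1** *Let $\sigma=0$, assume $\mathcal A1$–$\mathcal A4$, and let $W$ solve (16). Then the iterates satisfy the edge law with half-width $Wk^{-1/3}$. Moreover,*

$$\liminf_{k\to\infty}k^{2/3}\big(J(v^k)-J(v^*)\big)\ge\frac{3\lambda}{20}\int_\Sigma\frac{a^2}W .$$

*Proof* Take $\theta$ and $(z,\mu)$ from Lemma 4. Along the flow lines of $X$, the function $s_k-v^*$ is odd in $\theta$ and supported in $|\theta|\le k^{-1/3}$. The Hölder bound on $K^*$ therefore gives $\|K(s_k-v^*)\|\le Ck^{-1/2}$. Together with (3) and (14), this verifies (9) for $\hat v=s_N$ and $\gamma=\frac13$.

Let $\hat y_k=(\nabla s_k,z/\lambda,0)$. By (12), (7) and (15),

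$$\mathcal E_k-\mathcal E_{k-1}\le o(k^{-2/3})+Ck^{-1}.$$

Hence $\mathcal E_k=o(k^{1/3})$, and Lemma 3 gives the edge law. By (13) and (4),

$$J(v^k)-J(v^*)\ge D_z(\nabla v^k)\ge k^{-2/3}\Big(\int_\Omega|Y|\xi^2|\nabla s_k|-o(1)\Big).$$

The integral tends to $\int_\Sigma\frac{3\lambda a}{4W}\cdot\frac a5$. ∎

## 4 Edges of the constrained iterates

In this section $\sigma=1$, and we assume:

**$\mathcal A5$:** $Z=L^2(\Omega)$, $K=(I-\Delta)^{-1}$ with Neumann conditions, and $d=Kv^*$. Each edge is closed, or is a straight segment across the rectangle $\Omega$.

The operator $K$ maps $L^2$ into $H^2\subset W^{1,6}\subset C^{0,1/2}$, so $\mathcal A1$ holds. It is injective, so $v^*$ is automatically the unique solution of (2). No non-degeneracy condition is needed.

The certificates will now sharpen with $k$. Their shape comes from a problem without parameters. Call a function $\eta$ on $[0,\infty)$ *admissible* if

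$$\eta'''\in L^2(0,\infty),\qquad\eta(0)=1,\qquad\eta'(0)=0,\qquad|\eta|\le1 .$$

An admissible $\eta$ is determined by $\eta'''$, since $x^2$ is unbounded. For $q\in L^2(0,\infty)$, put $\Phi(q)=\eta''(0)$ if $q=\eta'''$ with $\eta$ admissible, and $\Phi(q)=+\infty$ otherwise.

We use the following theorem [3, Ch. III]. If $\Phi$ is convex and lower semicontinuous on a Hilbert space and $\Phi(0)=0$, then

$$\dot q(t)\in-\partial\Phi(q(t)),\qquad q(0)=0,\tag{20}$$

has a unique locally absolutely continuous solution, and $\Phi(q(t))=-\int_0^t\|\dot q\|^2$.

We also need the dilations and their generator,

$$(T_sq)(x)=s^3q(sx),\qquad\Lambda q=\tfrac13\tfrac d{ds}T_sq\big|_{s=1}=q+\tfrac x3q' .$$

**Lemma 5** *The functional $\Phi$ is convex and lower semicontinuous, and the solution of (20) satisfies*

$$\kappa_*:=-\Phi(q(1))>0 .$$

*There is a constant $C_0$ such that, for each $\tau\in(0,1]$, there are a compactly supported admissible $\eta$ and a function $G\in C_c^\infty([0,\infty))$ with*

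$$G(0)=1,\qquad\eta''(0)=-\kappa_*,\qquad|\eta|<1\ \text{ on }(0,\infty),\qquad\|\eta'''\|\le C_0,$$

$$\|\Lambda\eta'''-G\|\le\tau,\qquad\int_0^\infty\big(|G'''|-\eta G'''\big)\le\tau.\tag{21}$$

*Proof* Let $\mathcal G=\{G\in C_c^\infty([0,\infty)):G(0)=1\}$. Define $\Psi(G)=\int(|G'''|-G''')$ on $\mathcal G$, and $\Psi=+\infty$ on the rest of $L^2$. This functional is convex and nonnegative. If $G\in\mathcal G$, $\eta'''\in L^2$, $\eta(0)=1$ and $\eta'(0)=0$, three integrations by parts give

$$\Psi(G)+\eta''(0)+(G,\eta''')=\int_0^\infty\big(|G'''|-\eta G'''\big).\tag{22}$$

We first show that $\Phi(q)=\Psi^*(-q)$, where $\Psi^*$ is the convex conjugate. Let $q=\eta'''$ with $\eta$ admissible. The right-hand side of (22) is nonnegative, and it tends to zero for $G(\cdot/R)$ as $R\to\infty$. Hence $\Psi^*(-q)=\eta''(0)$.

Conversely, let $\Psi^*(-q)<\infty$, and choose any $\eta$ with $\eta'''=q$, $\eta(0)=1$ and $\eta'(0)=0$. Then the right-hand side of (22) is bounded below on $\mathcal G$. Every $f\in C_c^\infty([0,\infty))$ with $\int x^2f=0$ is the third derivative of a compactly supported $G_1$ with $G_1(0)=0$. Inserting $G+tG_1$ and letting $t\to\pm\infty$ gives $|\int f\eta|\le\|f\|_1$.

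By the Hahn–Banach theorem, some $\tilde\eta$ with $|\tilde\eta|\le1$ has the same integrals as $\eta$ against these $f$. Then $\tilde\eta-\eta$ is a multiple of $x^2$, so $\tilde\eta$ is admissible and $\tilde\eta'''=q$. This proves $\Phi(q)=\Psi^*(-q)$, and hence convexity and lower semicontinuity.

Since $0$ does not minimize $\Phi$, the solution of (20) is not constant on $[0,1]$. Thus $\kappa_*>0$.

We have $\|T_sq\|^2=s^5\|q\|^2$ and $\Phi(T_sq)=s^2\Phi(q)$. Therefore $T_sq(t/s^3)$ also solves (20), and uniqueness gives $q(s^3)=T_sQ$ with $Q=q(1)$. The solution is differentiable at almost every $t$, and by this scaling at every $t>0$. Put $G_*=\dot q(1)=\Lambda Q$. The inclusion $-G_*\in\partial\Phi(Q)$ is equivalent to

$$\Psi^{**}(G_*)-\kappa_*+(G_*,Q)=0.\tag{23}$$

Since $\Psi^{**}$ is the lower semicontinuous envelope of $\Psi$, there are $G_j\in\mathcal G$ with $G_j\to G_*$ and $\Psi(G_j)\to\Psi^{**}(G_*)$.

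It remains to approximate the admissible function $\eta_*$ with $\eta_*'''=Q$. Its first two derivatives are bounded, by interpolation on unit intervals. Multiplying $\eta_*$ by a cutoff at scale $R$ thus gives compactly supported admissible functions $\eta_R$ with $\eta_R'''\to Q$ and $\eta_R''(0)=-\kappa_*$.

Let $M=\int\zeta(s)T_s\,ds$, where $\zeta\ge0$ is smooth, supported near $1$, and $\int\zeta=\int s^2\zeta=1$. The operators $M$ and $\Lambda M$ are bounded. Moreover, $MQ\to Q$ and $\Lambda MQ=MG_*\to G_*$ as the support of $\zeta$ shrinks.

Fix a smooth, compactly supported admissible $\eta_0$ with $\eta_0''(0)=-\kappa_*$ and $|\eta_0|<1$ on $(0,\infty)$. Consider

$$\eta(x)=(1-t)\int\zeta(s)\eta_R(sx)\,ds+t\,\eta_0(x).$$

This function is admissible and compactly supported, with $\eta''(0)=-\kappa_*$ and $|\eta|<1$ on $(0,\infty)$. Choosing first $\zeta$, then $R$ and then $t>0$, we make $(\eta''',\Lambda\eta''')$ arbitrarily close to $(Q,G_*)$. With $G=G_j$ and $j$ large, (21) follows from (22) and (23). ∎

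**Theorem 2** *Let $\sigma=1$, and assume $\mathcal A2$ and $\mathcal A5$. Then the iterates satisfy the edge law with half-width $Wk^{-5/13}$, where*

$$W=C_*\Big(\frac{\lambda^3a}{\rho^2}\Big)^{1/13},\qquad C_*^{13}=\Big(\frac{45}{26\kappa_*}\Big)^3\Big(\frac{60}{13}\Big)^2 .$$

*Proof* On each edge, $W$ and a constant $L>0$ are determined by

$$\kappa_*W^3=\tfrac{45}{26}\lambda aL^2,\qquad\rho aW^2L^3=\tfrac{60}{13}.\tag{24}$$

Put $\gamma=\frac5{13}$, $\theta=r/W$, $w=Wk^{-5/13}$ and $\ell=Lk^{-1/13}$. Then $\varepsilon_k=k^{-8/13}$ and $w^2/\ell^2=(W/L)^2\varepsilon_k$.

Fix $\tau$, and take $\eta$ and $G$ from Lemma 5. Constants denoted by $C_1$ are independent of $\tau$; the other constants and the $o$-terms may depend on it. For large $k$, the functions of $r$ below are supported close to $\Sigma$, and we extend them by zero.

*Step 1: certificates.* Let

$$z_k=\eta(|r|/\ell)\nabla r,\qquad\mu_k=(I-\Delta)\operatorname{div}z_k .$$

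The even extension of $\eta$ belongs to $H^3(\mathbb R)$. By $\mathcal A5$, $z_k\cdot\mathbf n=0$, and $\operatorname{div}z_k\in H^2$ satisfies the Neumann condition. Hence $K\mu_k=\operatorname{div}z_k$. Since $z_k=\nu$ on $\Sigma$, the pair $(z_k,\mu_k)$ is a certificate.

We have $1-\eta(x)=\frac12\kappa_*x^2+o(x^2)$ and $1-|\eta(x)|\ge c\min(x^2,1)$. The first equation in (24) says that $\kappa_*W^2/(2L^2)=|Y|$ near $\Sigma$. Thus (13) and (14) hold.

With fixed smooth coefficients $g_j$,

$$\mu_k=-\ell^{-3}\operatorname{sgn}(r)\,\eta'''(|r|/\ell)+\sum_{j=0}^2g_j\,\partial_r^j\big[\eta(|r|/\ell)\big].$$

Hence $\|\mu_k\|\le C_1k^{5/26}$ for large $k$.

Now differentiate with respect to $k$, regarded as a real variable. The derivative of the sum has norm $O(k^{-1}\ell^{-3/2})$. The derivative of the first term is $-\frac3{13k}\ell^{-3}\operatorname{sgn}(r)(\Lambda\eta''')(|r|/\ell)$. Using the continuity of dilations in $L^2$ and the second equation in (24), we find

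$$\delta\mu_k=-\frac{\rho aw^2}{20}\operatorname{sgn}(r)\,(\Lambda\eta''')(|r|/\ell)+o(k^{-21/26})\quad\text{in }L^2(\Omega).\tag{25}$$

Here $k^{-21/26}$ is the order of $w^2\ell^{1/2}$. We also have $\|\delta z_k\|=O(1/k)$.

*Step 2: comparison functions.* Let

$$\hat v_k=s_k+U_k,\qquad U_k=\frac{aw^2}{20\ell^2}\,S(r/w)\,G''(|r|/\ell).$$

Then

$$\nabla\hat v_k=\Big(1+\frac{w^2}{10\ell^2}G''(|r|/\ell)\Big)\nabla s_k+\frac{aw^2}{20\ell^3}\,|S(r/w)|\,G'''(|r|/\ell)\nabla r .$$

The functional $D_{z_k}$ is subadditive, and $|G'''|-\eta G'''\ge0$. By (21),

$$D_{z_k}(\nabla\hat v_k)\le D_{z_k}(\nabla s_k)+(C_1\tau+o(1))\varepsilon_k,\qquad\|\nabla U_k\|\le C\varepsilon_kk^{\gamma/2}.\tag{26}$$

To compute $e_k=K(\hat v_k-v^*)$, let $B(x)=\int_x^\infty(t-x)(1-S(t))\,dt$ for $x\ge0$. Then $B''=1-S$ and $B(0)=\frac1{10}$. Define

$$u(r)=\frac{aw^2}2\operatorname{sgn}(r)\Big[B(|r|/w)-\tfrac1{10}G(|r|/\ell)\Big].$$

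The bracket vanishes at $r=0$, so $u\in H^2(\Omega)$. It also satisfies the Neumann condition.

The function $-u''$ is obtained from $\hat v_k-v^*$ by replacing $S(r/w)$ with $\operatorname{sgn}r$ in $U_k$. The two functions therefore differ by $O(\varepsilon_kw)=O(1/k)$ in $L^1$. Furthermore,

$$K(-u'')=u+K(u'\Delta r-u).$$

We have $u'\Delta r=\operatorname{div}(u\,\Delta r\,\nabla r)-u\operatorname{div}(\Delta r\,\nabla r)$, and $K:L^2\to W^{1,6}$ is bounded. By duality,

$$\|K(u'\Delta r-u)\|\le C\|u\|_{L^{6/5}}\le Cw^2\ell^{5/6}.$$

The part of $u$ containing $B$ has norm $O(w^{5/2})$. All three errors are $o(k^{-21/26})$, so

$$e_k=-\frac{aw^2}{20}\operatorname{sgn}(r)\,G(|r|/\ell)+o(k^{-21/26})\quad\text{in }L^2(\Omega).$$

With (25) and (21), this gives

$$\|e_k\|\le Ck^{-21/26},\qquad\|\rho e_k-\delta\mu_k\|\le(C_1\tau+o(1))k^{-21/26}.\tag{27}$$

*Step 3: conclusion.* The preceding bounds verify (9). Applying Lemma 2 once, with the functions constructed for $\tau=1$, we obtain

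$$\|c^k\|\le C_1k^{5/26},\qquad\|\delta p^k\|\le C_1k^{(\gamma-1)/2}.$$

Let $\hat y_k=(\nabla s_k,z_k/\lambda,\mu_k/\rho)$. From (12), and from (7) with $\hat v=\hat v_k$,

$$\begin{aligned}\mathcal E_k-\mathcal E_{k-1}\le{}&D_{z_k}(\nabla\hat v_k)-D_{z_k}(p^k)-\lambda(\delta\nabla s_k,p^k-\nabla s_k)\\&+(c^k-\mu_k/\rho,\ \rho e_k-\delta\mu_k)\\&+\lambda(\delta p^k,\nabla U_k)-(\delta z_k,\ b^k-z_k/\lambda).\end{aligned}$$

The first line is at most $(C_1\tau+o(1))\varepsilon_k$, by (15) and (26). The second obeys the same bound, by (27) and $\frac5{26}-\frac{21}{26}=-\frac8{13}$. The third is $O(\varepsilon_kk^{\gamma-1/2})+O(1/k)=o(\varepsilon_k)$, since $|\lambda b^k|\le1$. Summation gives

$$\limsup_{k\to\infty}k^{-\gamma}\|p^k-\nabla s_k\|^2\le C_1\tau .$$

The left-hand side does not depend on $\tau$, so it is zero. Lemma 3 completes the proof. ∎

## 5 Examples

We now consider the two test problems of [8]. The sign of $K$ is irrelevant, since changing the signs of $K$, $d$ and $c^k$ leaves $v^k$ unchanged.

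### 5.1 Example 1

Here $\Omega=(0,1)^2$, $K=(I-\Delta)^{-1}$, $r=x_2-\frac12$ and $d=K(1+6\operatorname{sgn}r)$. The iterates depend only on $x_2$. Hence the componentwise shrinkage in [8] gives the same iterates as the Euclidean one.

For the constrained algorithm, Theorem 2 applies with $a=12$. The half-width is

$$C_*(12\,\alpha^2\lambda)^{1/13}\,k^{-5/13},\qquad\alpha=\lambda/\rho .$$

For the unconstrained algorithm, let $\psi=K^2\operatorname{sgn}r$. This is an odd $C^3$ function of $r$. The maximum principle on $(0,\frac12)$ gives $\psi>0$ there and $\psi'(0)>0$. Put $I_0=\int_0^{1/2}\psi\,dr$, assume $\rho>1/(6I_0)$, and let

$$v^*=1+\frac a2\operatorname{sgn}r,\qquad a=12-\frac2{\rho I_0}.$$

Then $\phi=\psi/I_0=-\operatorname{div}z$, where $z=\big(1-I_0^{-1}\int_0^{|r|}\psi\big)\nabla r$. This field satisfies $z\cdot\mathbf n=0$, equals $\nu$ on $\Sigma$, and has $|z|<1$ elsewhere. Thus $v^*$ solves (1), and $\mathcal A4$ holds. The solution is unique because $K$ is injective.

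Finally, $\beta=0$ and $V=\psi'(0)/I_0>0$, so $\mathcal A3$ holds. Theorem 1 gives the half-width

$$\Big(\frac{3\lambda aI_0}{2\psi'(0)}\Big)^{1/3}k^{-1/3}.$$

On the same data, reaching a small half-width $w$ therefore takes of order $w^{-3}$ unconstrained iterations, but only of order $w^{-13/5}$ constrained iterations.

### 5.2 Example 2

Here the control domain is $\Omega=(\frac14,\frac34)^2$, inside $\Omega_0=(0,1)^2$, and $Z=L^2(\partial\Omega_0)$. We have $Kv=u|_{\partial\Omega_0}$, where $-\Delta u+u=v1_\Omega$ in $\Omega_0$ with Neumann conditions. The data is $d=Kv^*$, with $v^*=5\operatorname{sgn}r$ and $r=\frac12-x_1$. We keep the Euclidean total variation.

The function $\varphi=K^*\mu$ solves $\Delta\varphi=\varphi$ in $\Omega_0$ with Neumann data $\mu$. Hence $K^*:Z\to C^3(\overline\Omega)$ is bounded, and its range contains $\cosh r$ and $\sinh r$. In particular, $\mathcal A1$ holds.

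**Theorem 3** *In this example, $v^*$ is the unique solution of (2), and the constrained iterates converge to it in $L^1$. There are $c,C>0$ such that, for large $k$,*

$$\|\nabla v^k\|^2\le Ck^{1/3},\qquad\frac1k\sum_{j=1}^k\|\nabla v^j\|^2\ge ck^{1/3}.$$

*In particular, by (5), no edge law with $\gamma\neq\frac13$ holds.*

*Proof* Let

$$z=\frac{\cosh\frac14-\cosh r}{\cosh\frac14-1}\,\nabla r .$$

Its divergence is a multiple of $\sinh r$, and so equals $K^*\mu$ for some $\mu$. The pair $(z,\mu)$ is a certificate, and $1-|z|\ge cr^2$.

If $Kv=d$, then $TV(v)\ge\int z\cdot Dv=TV(v^*)=5$. Equality forces $v=c_1+c_2\operatorname{sgn}r$. Testing $v-v^*$ with $\cosh r$ and $\sinh r$ then gives $v=v^*$. Thus $\mathcal A2$ holds.

To verify (9) with $\gamma=\frac13$, we use a layer that narrows towards the ends of the edge. Put

$$w=N^{-1/3},\qquad t=x_2-\tfrac14,\qquad R(t)=t(\tfrac12-t),\qquad\omega(t)=w\,(R(t)+w)^{3/4},$$

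and let $\hat v_0=5S(r/\omega(t))$. Then

$$\|\nabla\hat v_0\|^2\le C\int\frac{dt}\omega\le\frac Cw,\qquad\|\nabla\hat v_0\|_1\le5+C\int(\omega')^2dt\le5+Cw^2 .$$

For $\varphi=K^*\tilde\mu$ with $\|\tilde\mu\|\le1$, Taylor expansion in the coordinates $(r,t)$ gives

$$\int_\Omega(\hat v_0-v^*)\varphi=-\int_0^{1/2}\omega^2\,\partial_r\varphi(0,t)\,dt+O(w^4).$$

We cancel the main term by the mean value property of $\Delta\varphi=\varphi$. A suitably normalized radial mollifier reproduces the value of any solution at its centre. Applying this to $\partial_r\varphi$ and integrating by parts, we obtain smooth kernels $m_t$ with

$$\int_\Omega m_t\varphi=\partial_r\varphi(0,t),\qquad|\nabla m_t|\le CR(t)^{-4}.$$

They are supported in the discs of radius $R(t)$ about $(0,t)$, which lie in $\Omega$. The function $U=\int_{\{R>w\}}\omega^2m_t\,dt$ satisfies

$$\|\nabla U\|_1\le Cw^2\int R^{-1/2}dt\le Cw^2,\qquad\|\nabla U\|\le Cw^2\int_{\{R>w\}}R^{-3/2}dt\le Cw^{3/2}.$$

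Let $\hat v=\hat v_0+U$. Since $\int_{\{R\le w\}}\omega^2\,dt=O(w^{9/2})$, we have $\|K(\hat v-v^*)\|\le Cw^4$. The identity in (11) then gives $D_z(\nabla\hat v)\le Cw^2$. Thus (9) holds, and Lemma 2 yields the convergence and the upper bound.

For the lower bound, split $\Omega$ at $|r|=\tau$ to get

$$\|p^j\|_1\le\tau^{1/2}\|p^j\|+C\tau^{-2}D_z(p^j).$$

Average over $j\le k$, and take $\tau=Mk^{-1/3}$. By (10) and $\|p^j\|_1\to5$,

$$5-o(1)\le\Big(Mk^{-1/3}\cdot\frac1k\sum_{j=1}^k\|p^j\|^2\Big)^{1/2}+CM^{-2}.$$

Choose $M$ large and use $\|\nabla v^j-p^j\|\to0$. ∎

## 6 Conclusions

We have described how the split Bregman iterates approach a piecewise constant solution with smooth disjoint edges. Under the hypotheses of Theorems 1 and 2, both versions of the algorithm produce the same cubic profile, but at different speeds.

In the unconstrained version, the half-width is $Wk^{-1/3}$, and $W$ varies along the edge according to (16). In the constrained version, with $K=(I-\Delta)^{-1}$ and exact distributed data, the half-width is $C_*(\alpha^2\lambda a)^{1/13}k^{-5/13}$, independently of the curvature of the edge. For the example of [8] with boundary observations, the growth of the gradient corresponds to the exponent $\frac13$. We have not determined the profile in that case.

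The results are asymptotic and concern exact inner solves in the limit of fine meshes. They do not say after how many iterations the asymptotic regime begins. The constant $C_*$ is defined through (20), and we have not evaluated it numerically.
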